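# Exact Reconstruction Just Above the Critical Signal Level Under Random Data Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost every entry of a low-rank matrix $X$ has been overwritten by a random number of comparable size. Barash and Gavish found the critical signal level at which singular value shrinkage begins to beat the zero estimate. We ask how much more signal is needed to reconstruct $X$ exactly. For square matrices with random spherical factors of large fixed rank, and Gaussian corruptions of matching variance, a factor of $\sqrt{32/27}\approx1.089$ marks a sharp transition. Above it, a bounded number of truncated SVDs and nearly linear further work identify every clean entry. Below it, polynomial estimators of fixed degree have relative error at least $8/9$, even with side information. For general corruption densities we give a sufficient condition in terms of the loss of the optimal shrinker. For square matrices of large rank, a factor of $1.15$ always satisfies it.

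## 1 Introduction

Barash and Gavish [1] study the estimation of an $m$-by-$n$ low-rank matrix $X$ from $Y=A\odot X+B$, where $m/n\to\beta\le1$. Here $A$ has i.i.d. entries of mean $\mu_A$, and $B$ has centered i.i.d. entries of variance $\sigma_B^2/n$. For a singular value $x$ of $X$, put $t=\mu_Ax/\sigma_B$. The optimal singular value shrinker incurs asymptotic loss $x^2(1-\mathcal C(t^2))$ on this component, where

$$\mathcal C(z)=\frac{(z^2-\beta)_+^2}{(z^2+\beta z)(z^2+z)}.\tag{1}$$

Shrinkage is therefore useless below the critical signal level $x^{critical}=\beta^{1/4}\sigma_B/\mu_A$, and its loss is positive at every signal level.

One of their contamination modes is *corruption-at-random*:

$$Y_{ij}=M_{ij}X_{ij}+(1-M_{ij})W_{ij},\qquad M_{ij}\sim\mathrm{Bernoulli}(\kappa).\tag{2}$$

Formula (1) treats this mode like additive noise. Yet the entries that survive in (2) are exact, and anyone who located them could complete the matrix. This suggests a second critical level, above which the error can be driven to zero efficiently. How far is it from the first?

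We show that the two levels are very close. A rough estimate of $X$ gives weak evidence about which entries are clean, and that evidence improves the estimate. Slightly above $x^{critical}$, this feedback runs all the way to exact reconstruction.

### 1.1 Overview of main results

Our signal is $X_{ij}=\sqrt r\,u_i\cdot v_j$, with independent uniform unit vectors $u_i,v_j\in\mathbb R^r$. Its entries have variance $1$, and its $r$ nonzero singular values are asymptotically equal. The corruptions have density $p$ and variance $\tau^2$. The rank is fixed as $n\to\infty$, and the relevant parameter is

$$\theta=\frac{x}{x^{critical}},\qquad\text{that is,}\qquad \theta^2=\frac{t^2}{\sqrt\beta}=\lim\frac{\kappa^2\sqrt{mn}}{r\tau^2}.$$

Thus only a fraction $\kappa\asymp n^{-1/2}$ of the entries is clean. Formal versions of the following statements are in Section 4.

**Theorem 1.** (Informal.) *Let $\beta=1$ and $W_{ij}\sim N(0,1)$.*

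1. *If $\theta^2>32/27$, then for every sufficiently large rank a fast algorithm reconstructs $X$ exactly.*
2. *If $1<\theta^2<32/27$, let $q\in(0,1/3)$ solve $(1-q)(1+q)^2=\theta^2$. Up to terms that vanish as $r\to\infty$, a fast algorithm has relative mean square error $1-q^2$, and no polynomial estimator of fixed degree does better, even with weak side information.*

The error thus jumps from $8/9$ to $0$. At the jump, the optimal shrinker removes only $\mathcal C(32/27)=25/1024$ of the error of the zero estimate, or about $2.4\%$.

For a general density $p$, define the *gain*, for $0\le Q<1$, by

$$\Gamma(Q)=\frac{\tau^2}{2\pi\sqrt{1-Q^2}}\int\left(\frac{Q}{1-Q^2}+\frac{y^2}{(1+Q)^2}\right)e^{-y^2/(1+Q)}\frac{dy}{p(y)}.\tag{3}$$

Having explained a fraction $Q$ of the signal acts like multiplying $t^2$ by $\Gamma(Q)$. We allow $\Gamma=\infty$ and set $\mathcal C(\infty)=1$.

**Theorem 2.** (Informal.) *Let $\theta>1$, with any $\beta$ and $p$. If*

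$$\mathcal C\big(t^2\,\Gamma(Q)\big)>Q\qquad\text{for all }0\le Q<1,\tag{4}$$

*then for every sufficiently large rank a fast algorithm reconstructs $X$ exactly.*

**Theorem 3.** (Informal.) *If $\beta=1$ and $\theta\ge1.15$, then (4) holds for every $p$. Moreover, for any $\beta$ there is a constant $C(\beta,\tau)$ such that $\theta>C(\beta,\tau)$ permits fast exact reconstruction at every rank $r\ge3$.*

For example, in the setting of Theorem 1, shrinkage needs $\sqrt{rn}$ clean entries per row to see anything. With $1.09\sqrt{rn}$ clean entries per row, the whole matrix can be recovered.

### 1.2 Related Work

**Robust PCA.** Ganesh et al. [2] showed that convex programming corrects any fixed fraction, less than one, of randomly signed errors. Chen, Jalali, Sanghavi and Caramanis [3, Theorem 2] let the clean fraction vanish, provided $\kappa^2\ge C\mu r\log^6n/n$, where $\mu$ is the incoherence. This is the strongest earlier guarantee we know in this regime. It concerns randomly signed errors and covers many more signals than ours, so neither result contains the other. For our model we remove the logarithms and find the constant.

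**Alternating entrywise and spectral denoising.** For rank proportional to $n$, Kabashima et al. [4] derived non-rigorous state evolution equations for general entrywise channels. Condition (4) has the form of a low-rank limit of those equations. He et al. [5] obtain robust PCA phase diagrams from a conjectured state evolution, and Yun and Dudeja [6] analyze three denoising steps rigorously. We prove convergence all the way to exact recovery, at fixed rank.

**Message passing.** Replacement noise is familiar from group synchronization, where Perry et al. [7] pass messages in several harmonics at once. We use their idea with spherical harmonics. Holding out blocks to restore independence appears in [8], and a leave-one-out analysis of message passing in [9]. The scalar equation in Lemma 4 is the usual one for spiked tensor models [10].

**Low-degree polynomials.** Our lower bound adapts the reduction to trees of Montanari and Wein [11], using an orthogonal expansion in the spirit of [12]. For additive Gaussian noise such bounds now reach growing degree [13]. Ours is for fixed degree, and it is not a lower bound against all efficient algorithms.

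## 2 Contamination and Signal Model

We assume the following throughout.

- **A1** *Signal.* The rank $r\ge3$ is fixed, $m/n\to\beta\in(0,1]$, and $X=\sqrt r\,UV^\top$. The rows $u_i$ of $U$ and $v_j$ of $V$ are i.i.d. uniform on $S^{r-1}$.
- **A2** *Corruption.* $Y$ follows (2), with $M,W,X$ independent and $M,W$ having i.i.d. entries. The density $p$ of $W_{ij}$ is positive, bounded and continuous. It has mean $0$, variance $\tau^2$ and finite moments of all orders.
- **A3** *Scaling.* $\kappa^2n/r\to s_u\in(0,\infty)$ and $\kappa^2m/r\to s_v=\beta s_u$. The parameters $r,\kappa,p$ are known.

Dividing $Y$ by $\sqrt n$ gives the normalization of [1], with $t^2=s_v/\tau^2$ and $\theta^4=s_us_v/\tau^4$. In [1], $\kappa$ and $x$ are fixed, so clean entries are much smaller than corrupt ones. Here the two have the same order, but (1) still applies, by (11) below.

**Definition 1.** An algorithm is *fast* if it uses $O(1)$ rank-$r$ truncated SVDs and $n^2(\log n)^{O(1)}$ further operations. An operation is an arithmetic step, a random draw, or an evaluation of a function that does not depend on $n$. Constants may depend on $r,p,\beta,\theta$.

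An algorithm *reconstructs $X$ exactly* if, with probability tending to one, it outputs the mask $M$ and a matrix $\hat X$ with $\max_{ij}|\hat X_{ij}-X_{ij}|\le n^{-3}$.

The mask determines $X$ with no error. Indeed, a matrix of fixed rank and bounded incoherence is, with high probability, the unique minimum nuclear norm completion of $Cn\log^2n$ or more random entries [14].

## 3 A Gaussian Model for a Single Row

Let $d_k$ be the dimension of the spherical harmonics of degree $k$. Collect a scaled orthogonal basis of them in $\Phi_k:S^{r-1}\to\mathbb R^{d_k}$, so that $\Phi_1(u)=u$ and
$$\Phi_k(u)\cdot\Phi_k(w)=P_k(u\cdot w).$$
Here $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$. The entries of $X$ have density $p_r(y)\propto(1-y^2/r)^{(r-3)/2}$ on $[-\sqrt r,\sqrt r]$. Its orthonormal polynomials are $g_k(y)=\sqrt{d_k}P_k(y/\sqrt r)$. Set

$$J_k=\int g_k^2\,p_r^2/p .$$

By Cauchy–Schwarz, $J_1\ge\tau^{-2}$.

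**Definition 2.** For a nonnegative sequence $b=(b_k)_{k\ge1}$, *channel $b$* observes a uniform $u\in S^{r-1}$ through
$$Z_k=\sqrt{rb_k}\,\Phi_k(u)+N_k,\qquad k\ge1,$$
with independent standard Gaussian vectors $N_k$. Write $\mu_k(Z)=\mathbb E[\Phi_k(u)\mid Z]$, and define the *overlaps* $a_k(b)=\mathbb E|\mu_k(Z)|^2$.

Equivalently, $a_k(b)=\mathbb EP_k(u\cdot w)$ for a posterior sample $w$. The overlaps increase with $b$, since one can always add noise. They are continuous along increasing sequences, by martingale convergence. The best linear estimator gives $a_1(b)\ge b_1/(1+b_1)$. Finally, Schur's lemma gives

$$\mathbb E[\mu_k\Phi_l(u)^\top]=\mathbb E[\mu_k\mu_l^\top]=\delta_{kl}\,\frac{a_k}{d_k}I,\tag{5}$$

and the same identity holds for any rotation-equivariant observation of $u$.

For $\lambda>0$, start from $b^u=b^v=0$ and iterate

$$b^u\leftarrow\lambda e_1+s_u\,J\,a(b^v),\qquad b^v\leftarrow\lambda e_1+s_v\,J\,a(b^u).\tag{6}$$

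Products of sequences are coordinatewise, and $e_1=(1,0,0,\dots)$. The iterates increase to a fixed point, whose overlaps we denote by $a^u,a^v$. Define

$$Q_r(\theta,\lambda)=a_1^ua_1^v,\qquad Q_r(\theta)=\inf_{\lambda>0}Q_r(\theta,\lambda),\qquad \theta_r=\inf\{\theta>1:Q_r(\theta)=1\}.$$

The function $Q_r(\theta)$ is nondecreasing.

## 4 Main Results

**Definition 3.** *Hints of strength $\lambda$* are independent observations of every $u_i$ and $v_j$ through channel $\lambda e_1$. A *degree-$D$ estimator* is a polynomial of degree at most $D$ in the entries of $Y$, whose coefficients are arbitrary square-integrable functions of the hints.

Hints break the rotational symmetry, which is the role the SVD plays in our algorithm. They are used only in the lower bound, which they strengthen.

**Theorem 4.** *Assume A1–A3 and $\theta>1$.*

**(a)** *For every $\theta'\in(1,\theta)$ and $\delta>0$, a fast algorithm achieves $\|\hat X-X\|_F^2/(mn)\le1-Q_r(\theta')+\delta$ with probability tending to one. If $\theta>\theta_r$, a fast algorithm reconstructs $X$ exactly.*

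**(b)** *For every fixed $D$ and $\lambda>0$, degree-$D$ estimators $f$ with hints of strength $\lambda$ satisfy*
$$\liminf_{n\to\infty}\ \inf_f\ \mathbb E(f-X_{11})^2\ge1-Q_r(\theta,\lambda).$$

So at every rank, among signals above the critical level, $\theta_r$ separates fast exact reconstruction from the failure of fixed-degree estimators with weak hints. Let

$$Q_*(\theta)=\inf\{Q\in[0,1):\mathcal C(t^2\Gamma(Q))\le Q\},$$

with $Q_*=1$ if the set is empty. In view of Theorem 4, the formal content of the first three theorems is as follows.

- **Theorem 1.** For $\beta=1$ and standard Gaussian $p$, we have $\theta_r\to\sqrt{32/27}$ as $r\to\infty$. If $1<\theta^2<32/27$, then $Q_r(\theta)\to q^2$.
- **Theorem 2.** For $\theta>1$, we have $\liminf_rQ_r(\theta)\ge Q_*(\theta)$. Under (4), $Q_r(\theta)=1$ for all large $r$, and in fact $\theta_r<\theta$ for all large $r$.
- **Theorem 3.** For $\beta=1$, condition (4) holds whenever $\theta^2>\frac12(1+\sqrt{1+\pi/2})\approx1.302$. For every $\beta$, we have $\sup_{r\ge3}\theta_r\le C(\beta,\tau)$.

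## 5 Proofs

We state four lemmas, deduce the theorems, and then prove the lemmas.

Fix $(s_u,s_v)$ with $\theta>1$. Call a finitely supported $b$ *attainable for columns* if the following holds for data generated with any parameters $s_u^+>s_u$ and $s_v^+>s_v$. A fast algorithm outputs $z_1,\dots,z_n$ such that the empirical law of $(Ov_j,z_j)$ converges weakly, in probability, to the joint law of channel $b$. The orthogonal matrix $O$ may depend on $U,V,Y$ and the algorithm's randomness. Attainability for rows is defined in the same way.

**Lemma 1 (Cross-fitting).** *Some $\lambda_0e_1$ with $\lambda_0>0$ is attainable for rows and for columns. If $b$ is attainable for columns and $b_1>0$, then every finite truncation of $s_uJa(b)$ is attainable for rows, and both can be produced with the same $O$. The same holds with rows and columns exchanged.*

**Lemma 2 (Finishing).** *Let $\theta'<\theta$. Suppose that, for every $\epsilon>0$ and every signal ratio in $(\theta',\theta]$, a fast algorithm returns vectors $|\hat v_j|\le1$ with $\min_On^{-1}\sum_j|\hat v_j-Ov_j|^2\le\epsilon^2$, with probability tending to one. Then a fast algorithm reconstructs $X$ exactly at ratio $\theta$.*

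**Lemma 3 (Contraction, uniformly in the rank).** *For $s\ge s_0>0$ and every $b$,*
$$1-a_1\big(sJa(b)\big)\le C(s_0)\,(1-a_1(b))^{3/2}.$$
*The constant does not depend on $r$ or $p$.*

**Lemma 4 (Large rank).**

**(a)** *Fix $b$ with $b_1>0$ and $\sum k^2b_k<\infty$, and let $\xi(x)=\sum b_kx^k$. Let $x_-$ and $x_+$ be the smallest and largest solutions in $[0,1]$ of $x=(1-x)\xi'(x)$. For each $k$, as $r\to\infty$,*
$$x_-^k-o(1)\le a_k(b)\le x_+^k+o(1).$$

**(b)** *If $r\ge12$ and $\sum b_k\le1$, then $a_k(b)\le C_0k^{-5}$ for all $k$, with an absolute constant $C_0$.*

We record two consequences for the recursion. First, for $x,y\in(0,1]$ and $A>0$,

$$x\ge\frac{Ay}{1+Ay},\quad y\ge\frac{\beta Ax}{1+\beta Ax}\quad\Longrightarrow\quad xy\ge\mathcal C(\beta A).\tag{7}$$

Indeed, taking reciprocals and substituting gives $x\ge\frac{1-1/(\beta A^2)}{1+1/A}$ and $y\ge\frac{1-1/(\beta A^2)}{1+1/(\beta A)}$. Applying (7) to the fixed point of (6), with $A=s_u/\tau^2$, yields

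$$Q_r(\theta,\lambda)\ge\mathcal C(t^2).\tag{8}$$

Second, Lemma 3 bounds each of $1-a_1^u$ and $1-a_1^v$ by $C$ times the $3/2$ power of the other. For $\theta>1$ we have $s_u\ge s_v\ge\tau^2\sqrt\beta$. Hence there is $c=c(\beta,\tau)>0$ such that

$$\text{either}\quad a_1^u=a_1^v=1\quad\text{or}\quad\max(a_1^u,a_1^v)\le1-c.\tag{9}$$

**Proof of Theorem 2.** As $r\to\infty$, $p_r$ converges to the Gaussian density $\phi$, and $g_k$ converges to the orthonormal Hermite polynomial $g_k^\infty$. By Fatou's lemma,
$$\liminf_rJ_k\ge J_k^\infty:=\int(g_k^\infty\phi)^2/p.$$
Mehler's formula reads $\sum_{k\ge0}Q^kg_k^\infty(y)^2=(1-Q^2)^{-1/2}e^{Qy^2/(1+Q)}$. Differentiating it in $Q$ gives

$$\Gamma(Q)=\tau^2\sum_{k\ge1}kJ_k^\infty Q^{k-1}.\tag{10}$$

Take any sequence of ranks $r\to\infty$, ratios $\vartheta_r\to\theta$ and strengths $\lambda_r>0$ along which $Q_r(\vartheta_r,\lambda_r)<1$. Along it, put
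$$q_u=\inf_k\big(\liminf_ra_k^u\big)^{1/k},$$
and define $q_v$ likewise. By (9), $q_u,q_v\le1-c$. By (8), $b_1^u$ and $b_1^v$ stay bounded away from zero. Lemma 4(a), applied to a small multiple of $e_1$, then gives $q_u,q_v>0$.

For fixed $K\ge2$ and large $r$, $b^u$ dominates the sequence
$$(1-1/K)\,s_u\min(J_k^\infty,K)\,q_v^k\,\mathbf 1_{k\le K}.$$
By Lemma 4(a), the root $x_-$ for this sequence is at most $q_u$. Let $x\le q_u$ be a limit point of these roots as $K\to\infty$. Fatou's lemma and (10) give
$$\frac x{1-x}\ge\frac{s_u}{\tau^2}\,q_v\,\Gamma(xq_v).$$
Symmetrically, some $y\le q_v$ satisfies $y/(1-y)\ge(s_v/\tau^2)q_u\Gamma(yq_u)$. Both $x$ and $y$ are positive.

Since $\Gamma$ is increasing, (7) applies with $A=s_u\Gamma(xy)/\tau^2<\infty$. It gives $xy\ge\mathcal C(t^2\Gamma(xy))$, so
$$Q_*(\theta)\le xy\le\liminf_rQ_r(\vartheta_r,\lambda_r)\le1-c.$$
Taking $\vartheta_r=\theta$ proves the first claim. Under (4) we have $Q_*=1$, so no such sequence exists. In particular $Q_r(\theta-1/r)=1$ for all large $r$. ∎

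**Proof of Theorem 1.** Here $s_u=s_v=\theta^2$, $J_k^\infty=1$, $\Gamma(Q)=(1-Q)^{-2}$ and $\mathcal C(z)=(1-1/z)_+^2$. At $Q=x^2$, the inequality in (4) becomes
$$\theta^2>(1-x)(1+x)^2 .$$
The right side increases from $1$ to its maximum $32/27$ at $x=1/3$. Theorem 2 therefore gives $\limsup_r\theta_r\le\sqrt{32/27}$. It also gives $\liminf_rQ_r(\theta)\ge q^2$ when $\theta^2<32/27$.

For the converse, fix $\bar q\in(q,1/3]$ and $s$ with $\theta^2<s<(1-\bar q)(1+\bar q)^2$. The function $x(1-\bar qx)^2$ increases on $[0,1]$. Hence
$$x>(1-x)\frac{s\bar q}{(1-\bar qx)^2}\qquad\text{for all }x\in[\bar q,1].$$
Let $\bar b_k=s\bar q^k$ for $k\le K$, and $\bar b_k=2C_0k^{-5}$ for $k>K$. As $K\to\infty$, the associated $\xi'$ converges uniformly on $[0,1]$ to $s\bar q/(1-\bar qx)^2$. Fix $K$ so large that $\sum\bar b_k\le1$ and $x_+<\bar q$. By Lemma 4, for large $r$ we have $a_k(\bar b)\le\bar q^k$ for $k\le K$, and $a_k(\bar b)\le C_0k^{-5}$ for all $k$.

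The ratio $p_r/\phi$ is largest at $y^2=3$, where it tends to $1$. Hence $\sup_kJ_k\le1+o(1)$. For $\lambda<(s-\theta^2)\bar q$ and large $r$, it follows that
$$\lambda e_1+\theta^2Ja(\bar b)\le\bar b.$$
All iterates of (6) then stay below $\bar b$, so $Q_r(\theta,\lambda)\le\bar q^2$. Letting $\bar q\downarrow q$ completes the proof. ∎

**Proof of Theorem 3.** Write (3) as $\tau^2\int h/p$. By Cauchy–Schwarz, $\Gamma(Q)\ge(\int|y|\sqrt h)^2$. Apply $(\int\sqrt{f_1^2+f_2^2})^2\ge(\int|f_1|)^2+(\int|f_2|)^2$ to the two terms of $y^2h$. This gives
$$\Gamma(Q)\ge\sqrt{\frac{1+Q}{1-Q}}\cdot\frac{1-(1-2/\pi)Q}{1-Q}\ge\frac{1+2Q/\pi}{1-Q}.$$
For the last step, the square root has Taylor coefficients $1,1,\frac12,\frac12,\frac38,\frac38,\dots$, whose successive ratios are at least $\frac12>1-2/\pi$. Its product with $1-(1-2/\pi)Q$ therefore has nonnegative coefficients.

For $\beta=1$, condition (4) says that $\theta^2(1-x)\Gamma(x^2)>1$ on $[0,1)$. It holds once
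$$\theta^2>\max_{x\ge0}\frac{1+x}{1+2x^2/\pi}=\frac{1+\sqrt{1+\pi/2}}2 .$$
For the second claim, (8) and (9) give $Q_r(\theta)=1$ as soon as $\mathcal C(t^2)>1-c$. ∎

**Proof of Theorem 4(a).** Choose $\theta''\in(\theta',\theta)$. Run (6) at $\theta''$ with $\lambda=0$, starting from $\lambda_0e_1$. The first coordinates stay bounded away from zero. Indeed, $a_1\ge b_1/(1+b_1)$, so two steps dominate an increasing map with slope $\theta''^4>1$ at zero. The surplus of $\theta''$ over $\theta'$ therefore supplies a term $\lambda e_1$ at every step, for some $\lambda>0$. So these iterates dominate those of (6) at $(\theta',\lambda)$.

Truncate at a large degree in each of finitely many steps. Lemma 1 and continuity give attainable sequences $b^u,b^v$, with a common $O$, such that $a_1(b^u)a_1(b^v)\ge Q_r(\theta')-\delta/2$. Let $\hat u_i,\hat v_j$ be the corresponding posterior means, and put $\hat X_{ij}=\sqrt r\,\hat u_i\cdot\hat v_j$. By (5), the relative error converges to $1-a_1(b^u)a_1(b^v)$.

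If $\theta>\theta_r$, choose $\theta'<\theta$ with $Q_r(\theta')=1$ and apply Lemma 2. ∎

**Proof of Theorem 4(b).** Write $\|\cdot\|$ for $L^2$ norms. It suffices to show that $|\mathbb EfX_{11}|\le(\sqrt{Q_r(\theta,\lambda)}+o(1))\|f\|$, uniformly in $f$.

*Step 1: removing cycles.* Regard entries as edges of the complete bipartite graph, with row 1 and column 1 as roots. Each vertex carries a variable $\omega$, consisting of its unit vector and its hint. Let $\pi=(\pi_1,\dots,\pi_D)$ be the nonconstant orthonormal polynomials of $p$ up to degree $D$. Expand $f=\sum_\alpha c_\alpha\pi_\alpha(Y)$. Here $\alpha$ is a set of at most $D$ edges with labels in $\{1,\dots,D\}$, and $\pi_\alpha$ is the corresponding product.

Let $\omega_\alpha$ denote the variables at the vertices of $\alpha$ and at the roots. Call $\alpha$ *rooted* if every component contains a root. Call it a *forest* if it is also acyclic and does not connect the two roots.

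Given all the $\omega$'s, the vectors $\pi(Y_e)$ are independent, with means $\kappa\pi(X_e)$ and covariances at least $(1-\kappa)I$. Expand $f$ in their centered versions, discard the terms that are not rooted, and apply Jensen's inequality to the others. This gives
$$\|f\|^2\ge(1-\kappa)^D\sum_{\gamma\text{ rooted}}\|F_\gamma\|^2,\qquad F_\gamma=\sum_{\alpha\supseteq\gamma}\kappa^{|\alpha\setminus\gamma|}\,\mathbb E[c_\alpha\pi_{\alpha\setminus\gamma}(X)\mid\omega_\gamma].$$
Also $\mathbb EfX_{11}=\mathbb EF_\emptyset X_{11}$.

For rooted $\alpha$, put $\bar c_\alpha=\sum_\sigma\kappa^{|\sigma|}\mathbb E[c_{\alpha\cup\sigma}\pi_\sigma(X)\mid\omega_\alpha]$. The sum is over $\sigma$ that avoid the roots and the vertices of $\alpha$. Thus $\bar c_\alpha$ depends only on the hints in $\omega_\alpha$. The formula for $F_\gamma$ remains true with $\bar c$ in place of $c$ and only rooted $\alpha$ in the sum. Write it as $F=T\bar c$, with $T$ acting on $\bigoplus_{\alpha\text{ rooted}}L^2(\omega_\alpha)$.

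A rooted $\gamma$ has $O(n^j)$ rooted extensions by $j$ edges, and each $\alpha$ has at most $2^D$ subsets. Since $X$ is bounded and $\kappa^2n=O(1)$, Cauchy–Schwarz gives $\|T\|=O(1)$. As $(T-I)^{D+1}=0$, also $\|T^{-1}\|=O(1)$.

A forest has only $O(n^{j-1})$ such extensions that are not forests. The corresponding block of $T$ therefore has norm $O(n^{-1/2})$. So the restriction $c^\circ$ of $\bar c$ to forests satisfies
$$\|c^\circ\|=O(\|f\|),\qquad\|Tc^\circ\|\le(1+o(1))\|f\|,\qquad\mathbb E(Tc^\circ)_\emptyset X_{11}=\mathbb EfX_{11}+o(\|f\|).$$

*Step 2: passing to trees.* Form two disjoint trees whose vertices are the walks of length at most $D$ from the two roots. Give their vertices independent variables $\omega$. On each edge observe $G_e=\kappa\pi(X_e)+N(0,I_D)$. Every forest lifts to these trees, and we put $f^\circ=\sum_\alpha c^\circ_\alpha G_\alpha$. Then $\mathbb Ef^\circ X_{11}=\mathbb E(Tc^\circ)_\emptyset X_{11}$.

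Expand $\|f^\circ\|^2$ and $\|Tc^\circ\|^2$ over pairs $(\alpha,\tilde\alpha)$, and let $\gamma_0$ be the common edge set of their lifts. In $\|f^\circ\|^2$, each common edge contributes a factor $\mathbf 1\{\text{labels agree}\}+O(\kappa^2)$. The lifts share no other vertices, so the leading term is exactly the term $\gamma=\gamma_0$ of $\|Tc^\circ\|^2$. Both are absent if the labels disagree. Every other $\gamma$ is smaller than $\gamma_0$ and costs an extra factor $\kappa^2$. The two squared norms thus differ by at most
$$C\kappa^2\sum_{\gamma_0}\Big(\sum_{\alpha\supseteq\gamma_0}\kappa^{|\alpha|-|\gamma_0|}\|c_\alpha^\circ\|\Big)^2=O(\kappa^2\|f\|^2).$$

*Step 3: estimation on the trees.* By (5), the squared norm of the posterior mean of $X_{11}$ is the product of the overlaps $a_1$ of the two roots. We show by induction on height that the limiting overlaps at a vertex are at most those of the corresponding iterate of (6). At a leaf only the hint is seen, which is channel $\lambda e_1$.

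Consider a row vertex with vector $u$. Let $\mathcal Z_j$ be the data in the subtree of its child $j$, and put $\zeta_j(u)=\mathbb E[\pi(\sqrt r\,u\cdot v_j)\mid\mathcal Z_j]$ for fixed $u$. Given $u$ and $\mathcal Z_j$, the edge observation is $\kappa\zeta_j(u)+\Delta+N(0,I)$, with $\Delta$ centered and $|\Delta|=O(\kappa)$. Deleting $\Delta$ costs $\chi^2$-divergence $\mathbb Ee^{\Delta\cdot\tilde\Delta}-1=O(\kappa^4)$, where $\tilde\Delta$ is an independent copy. Over all $n$ children the total variation cost is $o(1)$.

The $\mathcal Z_j$ are independent of $u$. What remains, besides the hint, is a Gaussian experiment with Gram kernel $\kappa^2\sum_j\zeta_j(u)\cdot\zeta_j(w)$. By the law of large numbers and (5), this kernel converges, up to an irrelevant additive constant, to
$$rs_u\sum_{k=1}^DJ_k^{(D)}a_kP_k(u\cdot w),\qquad J_k^{(D)}=\sum_{l\le D}\Big(\int\pi_lg_kp_r\Big)^2.$$
Here $a_k$ are the children's limiting overlaps. Bessel's inequality gives $J_k^{(D)}\le J_k$. Overlaps are continuous in the finitely many coefficients of the kernel, which completes the induction for row vertices. Column vertices are treated in the same way. Cauchy–Schwarz applied to $\mathbb Ef^\circ X_{11}$ finishes the proof. ∎

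We now prove the four lemmas.

**Proof of Lemma 1.** *The SVD.* Write $Y=\kappa X+W+E$, with $E=(M-\kappa)\odot X-M\odot W$. Given $X$, the entries of $E$ are independent and centered, with second and fourth moments $O(\kappa)$. Latała's inequality [15] gives $\mathbb E\|E\|_{op}\le C(\sqrt{\kappa n}+(\kappa n^2)^{1/4})$. Therefore

$$\|Y-\kappa X-W\|_{op}=o_P(\sqrt n).\tag{11}$$

We use the following standard fact about finite-rank perturbations of i.i.d. noise. Let $\Pi$ project onto the row space of $X$, and let $\hat\Pi$ project onto the top $r$ right singular vectors of $\kappa X+W$. If $\theta>1$, then in probability
$$e^\top\hat\Pi f=c^2\,e^\top\Pi f+o(1),\qquad c^2=\frac{s_us_v-\tau^4}{s_u(s_v+\tau^2)},$$
uniformly over any polynomial number of unit vectors $e,f$ independent of $W$. This is the isotropic form of the overlap formula of [16]. It follows from the isotropic law [17, 18] by the Woodbury identity and a contour integral around the outlier. By (11), it also holds for $Y$.

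Scale the top $r$ right singular vectors of $Y$ to form $\hat V$ with $\hat V^\top\hat V=nI$. Testing against coordinate vectors and the columns of $V$ gives

$$\max_j|\hat v_j|=o(\sqrt n),\qquad \sqrt r\,\hat V^\top V/n=cO+o(1),\tag{12}$$

with $O$ orthogonal. Note that $c$ increases with $s_u$ and $s_v$.

*Holding out rows.* Split the rows into equal blocks $I_0,\dots,I_K$, with $K$ so large that $s_v^+(K-1)/(K+1)>s_v$. For each $\ell\ge1$, run the column algorithm without the rows in $I_0\cup I_\ell$, and let $O_\ell$ be its rotation. Given $V$ and everything used in this run, the rows in $I_\ell$ are i.i.d. It therefore suffices to find the limiting conditional law for one row $i\in I_\ell$.

For the first claim, the column algorithm is the SVD. Put $S_{i,1}=(\tau\sqrt n)^{-1}\sum_jY_{ij}\hat v_j$. By (12) and Lyapunov's theorem, $S_{i,1}$ is asymptotically $N(c\sqrt{rs_u^+}\,O_\ell u_i/\tau,\,I)$. This is the channel $(c^2s_u^+/\tau^2)e_1$.

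For the second claim, let $f_k=g_kp_r/p$. This function is bounded, is continuous on $[-\sqrt r,\sqrt r]$, and satisfies
$$\int f_kp=0,\qquad\int f_k^2p=\int f_kg_kp_r=J_k.$$
Put $S_{i,k}=n^{-1/2}\sum_jf_k(Y_{ij})\mu_k(z_j)$. By the central limit theorem and (5), any finitely many of these vectors are asymptotically independent Gaussians given $u_i$, with
$$\text{mean}\quad\sqrt{rs_u^+}\,\frac{J_ka_k}{\sqrt{d_k}}\,\Phi_k(O_\ell u_i),\qquad\text{covariance}\quad\frac{J_ka_k}{d_k}I.$$
After rescaling, this is a truncation of the channel $s_u^+Ja(b)$. In both cases, adding noise gives the weaker channel claimed.

*Aligning the blocks.* Split the columns into two random halves. For $i\in I_0$, compute the sum $S_{i,1}$ over the first half using run $1$, and over the second half using run $\ell$. Given the runs and $u_i$, the two sums are independent and have bounded variances. Their means are $c_1O_1u_i+o(1)$ and $c_1O_\ell u_i+o(1)$, with $c_1>0$. Their average outer product over $I_0$ is therefore $(c_1^2/r)O_1O_\ell^\top+o(1)$, and its polar factor consistently estimates $O_1O_\ell^\top$.

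Apply this rotation to the outputs of block $I_\ell$, through its action on each space of harmonics. Treat the rows of $I_0$ with run $1$. The law of the channel is rotation invariant, so all rows now share the rotation $O_1$ with the columns of run $1$. ∎

**Proof of Lemma 2.** Rescale so that $X_{ij}=u_i\cdot v_j$. Constants here may depend on $r,p,\beta,\theta$. By the uniform law of large numbers for slabs, there is $c_0>0$ such that, with high probability, every unit vector $e$ satisfies $|e\cdot v_j|\ge c_0$ for at least $90\%$ of the indices $j$. The same holds for the $u_i$. Condition on such $U,V$.

*Batches.* Fix a small $\epsilon_0$, and put $\epsilon_{l+1}=\epsilon_l^{1.01}$. We perform round $l$ as long as $\epsilon_l\ge n^{-5}$, which makes $O(\log\log n)$ rounds. Assign each entry independently to one batch. Round $l$ has two batches, each of probability $1/\log(1/\epsilon_l)$, and an initial batch takes the rest. Fill the unassigned positions of each batch with fresh draws from $p$.

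For small $\epsilon_0$, the initial batch is an instance of the model with ratio above $\theta'$. It thus yields column estimates with error $\epsilon_0$.

Given all earlier batches and their masks, a batch in round $l$ has independent entries. Each is clean with a known probability $\kappa'\asymp\kappa/\log(1/\epsilon_l)$, except at positions that were clean earlier, where this probability is zero. Outside an event of probability $e^{-c\sqrt n}$, such positions form a fraction $O(\kappa)$ of every row and column.

*One round.* Write $\epsilon=\epsilon_l$, $\Lambda=\log(1/\epsilon)$ and $H=\epsilon^{0.98}$. Suppose that
$$\hat v_j=Rv_j+e_j,\qquad|\hat v_j|\le4,\qquad n^{-1}\sum_j|e_j|^2\le\epsilon^2,\qquad\|R\|,\|R^{-1}\|\le2.$$
Fix a row $i$ and put $w_*=R^{-\top}u_i$, so that $X_{ij}=w_*\cdot(\hat v_j-e_j)$. Below, $W$ is an independent corruption.

We first locate $w_*$, using the first batch. For dyadic multiples $h$ of $H$ with $H\le h\le\Lambda^{-4}$, and for $w$ in a lattice $h$-net of the ball of radius $3$, compute
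$$T_h(w)=\frac1{\kappa'n}\sum_j\Big(\mathbf 1\{|Y_{ij}-w\cdot\hat v_j|\le5h\}-\mathbb P\{|W-w\cdot\hat v_j|\le5h\}\Big).$$
Up to $O(h+\kappa)$, its mean is the fraction of $j$ with $|X_{ij}-w\cdot\hat v_j|\le5h$. This fraction is at least $1-4\epsilon^2/h^2$ if $|w-w_*|\le h$. It is at most $0.1+9\epsilon^2/h^2$ if $|w-w_*|\ge C_1h$, where $C_1=12/c_0$.

The sum has variance $O(n(h+\kappa))=O(n\Lambda^{-4})$. By Bernstein's inequality, the test $T_h(w)\ge1/2$ distinguishes these two cases for all $(h,w)$, except with probability $C\epsilon^{-r}e^{-c\Lambda^2}\le\epsilon^3$. Search the coarsest net exhaustively. At each finer scale, search only the $O(1)$ points near the last accepted point. This takes $n(\log n)^{O(1)}$ operations and gives $\tilde w$ with $|\tilde w-w_*|\le C_1H$.

We then take a least squares step, using the second batch. With $\chi(y)=y\mathbf 1\{|y|\le8C_1H\}$, put
$$\hat u_i=\tilde w+(\kappa'\hat V^\top\hat V)^{-1}\sum_j\hat v_j\big(\chi(Y_{ij}-\tilde w\cdot\hat v_j)-\mathbb E\chi(W-\tilde w\cdot\hat v_j)\big).$$
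Here $\hat V^\top\hat V\succeq cnI$. A clean residual $y_j=X_{ij}-\tilde w\cdot\hat v_j$ satisfies $|y_j|\le4C_1H+2|e_j|$, so $|\chi(y_j)-y_j|\le C|e_j|^2/H$. Let
$$R_+=(\hat V^\top\hat V)^{-1}\hat V^\top V=R^{-\top}+O(\epsilon).$$
As an estimate of $R_+u_i$, the vector $\hat u_i$ has bias $O(\epsilon^2/H+H^2+\kappa H)$ and variance $O(\Lambda^2H^2(H+\kappa))$. Project $\hat u_i$ onto the ball of radius $4$. Since $\kappa\le C\epsilon^{0.1}$, we obtain
$$\mathbb E|\hat u_i-R_+u_i|^2\le C\epsilon^{2.04}.$$

The rows are conditionally independent and their errors are bounded. By the inequalities of Markov and Chebyshev, their average squared error exceeds $\epsilon^{2.02}=\epsilon_{l+1}^2$ with probability at most
$$C\min\big(\epsilon^{0.02},\,1/(n\epsilon^2)\big)\le Cn^{-1/101}.$$

*Conclusion.* Alternate between rows and columns. All rounds succeed with probability $1-o(1)$. The norms of $R$ and $R^{-1}$ stay below $2$ because $\sum_l\epsilon_l$ is small. In the last round $\epsilon<n^{-4.9}$, so $\hat u_i\cdot\hat v_j$ is within $C\sqrt n\,\epsilon=o(n^{-3})$ of $X_{ij}$ for all $i,j$. With probability $1-O(1/n)$, no corrupt entry is within $2n^{-3}$ of the true one. Hence $M_{ij}=\mathbf 1\{|Y_{ij}-\hat X_{ij}|\le n^{-3}\}$. ∎

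**Proof of Lemma 3.** Let $v$ be observed through channel $b$, and let $\hat v$ be a posterior sample. Take any $\delta>0$ with $\delta^2\ge\mathbb E|v-\hat v|^2=2(1-a_1(b))$. We may assume that $\delta$ is small in terms of $s_0$. Put $\psi(y)=e^{-y^2/2}$ and $h=L\delta$, where $L$ is a large absolute constant. We construct an estimator of $u$ from channel $sJa(b)$ with mean square error $O(h^3)$.

*An objective function.* Expand $\psi((y-z)/h)=\sum_{k\ge0}\gamma_k(y)g_k(z)$. By smoothness, the series converges uniformly for $|y|,|z|\le\sqrt r$. By (5), for fixed $u$,
$$F(w):=\mathbb E\,\psi\big(\sqrt r(u\cdot v-w\cdot\hat v)/h\big)=\sum_{k\ge0}\alpha_kP_k(u\cdot w),\qquad\alpha_k=a_k\int\gamma_kg_kp_r,$$
where $a_0=1$. Put $\nu_k=\int\gamma_k^2p$. By Cauchy–Schwarz, $\alpha_k^2\le J_ka_k\nu_k$. We may therefore degrade our observation to the channel $(s\alpha_k^2/\nu_k)_k$, with $0/0=0$, and form
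$$\sum_{k\ge1}\pm\sqrt{\nu_k}\,Z_k\cdot\Phi_k(w)=\sqrt{rs}\,(F(w)-\alpha_0)+N(w),$$
taking the signs of the $\alpha_k$. Let $\hat u$ maximize this function.

The process $N$ is centered Gaussian. Its increments have the same $L^2$ norms as those of $w\mapsto\psi((W-\sqrt r\,w\cdot\hat v)/h)$. The densities $p_r$ are uniformly bounded. Also, for a unit vector $e\perp w$, we have $\mathbb E[r(e\cdot\hat v)^2\mid w\cdot\hat v]\le3/2$. Differentiating along geodesics therefore gives

$$\mathbb E(N(w)-N(\tilde w))^2\le C\min\big(h,\ |w-\tilde w|^2/h\big),\tag{13}$$

with an absolute constant $C$.

*The drift.* Let $d=|w-u|$, $\rho=\min(1,d^2/h^2)$ and $\Delta=|v-\hat v|$. We have
$$u\cdot v-w\cdot\hat v=\tfrac12(u+w)\cdot(v-\hat v)+\tfrac12(u-w)\cdot(v+\hat v).$$
By rotation invariance, the argument of $\psi$ in $F(w)$ is distributed as $A_1+B$, where
$$A=\Delta G_1/h,\qquad A_1=\sqrt{1-d^2/4}\,A,\qquad B=d\sqrt{1-\Delta^2/4}\,G_2/h.$$
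Here $(G_1,G_2)=\sqrt r(O_{11},O_{22})$ for a Haar orthogonal matrix $O$ independent of $\Delta$. This pair is invariant under separate sign changes, with $\mathbb EG_i^2=1$ and $\mathbb EG_i^4\le3$. Averaging over the sign of $B$ gives
$$F(u)-F(w)=\mathbb E[\psi(A)-\psi(A_1)]+\mathbb E\big[\psi(A_1)\big(1-e^{-B^2/2}\cosh A_1B\big)\big].$$

The first term is at least $-d^2\mathbb EA^2/8\ge-\rho/(2L^2)$. The second integrand is a second difference of $\psi$, so it is always at least $-\min(1,B^2)\ge-(1+G_2^2)\rho$. If $|A|\le1/2$ and $\Delta\le1$, then $\cosh y\le e^{y^2/2}$ shows that it is at least $c\rho\min(1,G_2^2)$. This event has probability at least $1-5/L^2$. For large $L$, the moment bounds give $F(u)-F(w)\ge c\rho$.

*The maximizer.* By (13) and Dudley's bound, $\mathbb E\sup_w(N(w)-N(u))\le C\sqrt{rh\log(2/h)}$. For small $h$, Gaussian concentration then gives $\mathbb P(|\hat u-u|\ge h)\le e^{-crs/h}$.

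Over the ball $|w-u|\le2d$, the expected supremum is at most $Cd\sqrt{r/h}$. Hence, for $Ch^{3/2}/\sqrt s\le d\le h$,
$$\mathbb P(d\le|\hat u-u|\le2d)\le e^{-crsd^2/h^3}.$$
Summing over dyadic $d$ gives $\mathbb E|\hat u-u|^2\le C(s_0)h^3$. The minimum mean square error is $1-a_1$, so the lemma follows. ∎

**Proof of Lemma 4.** Write the channel as $Z=\Phi(u)+N$. Then $\Phi(u)\cdot\Phi(w)=r\xi_r(u\cdot w)$, where $\xi_r=\sum b_kP_k$. The posterior density is proportional to $e^{Z\cdot\Phi(w)}$. Let $w$ be a posterior sample and $\langle\cdot\rangle$ the average over it. Put $\hat u=\langle w\rangle$ and $\varrho=|\hat u|^2$, and let $\Sigma$ be the posterior covariance.

**(a)** Fix $k$. Truncate $b$ at a degree growing so quickly with $r$ that $a_k$ changes by $o(1)$. The standard identity for the derivative of the minimum mean square error reads $\partial a_1/\partial b_1=r\,\mathbb E\|\Sigma\|_F^2$. So we can move $b_1$ by at most $r^{-1/2}$, in either direction, to a point where $\mathbb E\|\Sigma\|_F^2\le r^{-1/2}$. By monotonicity it suffices to treat these perturbed channels.

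In them, each of $u\cdot w$, $\hat u\cdot w$ and $\hat u\cdot u$ equals $\varrho+o(1)$ in $L^2$. Moreover $\xi_r'\to\xi'$ uniformly on $[-1,1]$, because $P_l(x)\to x^l$ coefficientwise and $|P_l'|\le l^2$.

Let $f(x)=x-(1-x)\xi'(x)$, which is $C^1$ on $[0,1]$, and let $\Pi=I-uu^\top$. For fixed $Z$, the tangent field $u\mapsto f(\varrho)\Pi\hat u$ has divergence $-(r-1)f(\varrho)\,\hat u\cdot u$. Integrate by parts on the sphere with $Z$ fixed, and then in the Gaussian vector $N$ with $u$ fixed:
$$\begin{aligned}(r-1)\,\mathbb E[f(\varrho)\,\hat u\cdot u]&=\mathbb E[f(\varrho)\,N\cdot D\Phi(u)\Pi\hat u]\\&=r\,\mathbb E\Big\langle\xi_r'(u\cdot w)\Big[f(\varrho)\,(w-\hat u)\cdot\Pi w+2f'(\varrho)\,(\hat u\cdot w-\varrho)\,\hat u\cdot\Pi w\Big]\Big\rangle.\end{aligned}$$

We have $(w-\hat u)\cdot\Pi w=1-\varrho+o(1)$, and the last term in the bracket is $o(1)$. Dividing by $r$ gives $\mathbb Ef(\varrho)^2\to0$. Thus $\varrho$ concentrates near the zeros of $f$, which lie in $[x_-,x_+]$. Finally, $a_k=\mathbb EP_k(u\cdot w)=\mathbb E\varrho^k+o(1)$.

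**(b)** We may assume that $b$ has finite support. Since $\Phi$ has mean zero on the sphere, Jensen's inequality shows that the posterior normalizing constant is at least $1$. Hence $(u,w)$ has density at most
$$e^{\Phi(u)\cdot\Phi(w)+|\Phi(w)|^2/2}\le e^{3r/2}$$
with respect to the product of uniform measures.

Laplace's formula states that $P_k(x)=\mathbb E(x+\mathrm i\sqrt{1-x^2}\,S)^k$, where $S$ is one coordinate of a uniform point on $S^{r-2}$. It gives $a_k\le\mathbb ET^{k/2}$, where $T=(u\cdot w)^2+(1-(u\cdot w)^2)S^2$. For independent uniform $u,w$, the variable $T$ is distributed as the sum of two squared coordinates on $S^{r-1}$, so $\mathbb P(T\ge y)=(1-y)^{(r-2)/2}$. Under the actual law, for $r\ge12$,
$$\mathbb P(T\ge y)\le\min\Big(1,\big(e^4(1-y)\big)^{(r-2)/2}\Big)\le e^{20}(1-y)^5.$$
Integrating against $\frac k2y^{k/2-1}\,dy$ gives $a_k\le C_0k^{-5}$. ∎

## 6 Conclusions

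Under corruption-at-random, the signal level at which shrinkage first helps is nearly the level at which the corruption can be removed altogether. For square matrices of large fixed rank, the ratio of the two levels is at most $1.15$ for every admissible corruption density. For Gaussian corruptions of matching variance it is $\sqrt{32/27}$, in the sense of Theorem 4.

The results are asymptotic and concern spherical factors with equal singular values. The constants in the running time are large, and we make no claim about practical matrix sizes. Unequal singular values, growing rank, and lower bounds for growing degree remain open.
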